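\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\NR}{N_{\mathbb R}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Real eigenvalues with a fixed antisymmetric part]{Real eigenvalues of a GOE matrix plus a fixed
antisymmetric matrix: an exact law and a quenched local central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elliptic GinOE matrix is the sum of a symmetric and an antisymmetric Gaussian matrix. We ask for the
distribution of its number of real eigenvalues when the antisymmetric part is frozen at a value $A$. For even size $N$ and every
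$A$, this distribution is shown to be an explicit mixture of Bernoulli sums, governed by the eigenvalues and level velocities of an
antisymmetric Gaussian matrix with mean $A$. We deduce a local central limit theorem with explicit centring and scaling.
It assumes that the root mean square entry of $A$ is of order between $N^{-1/2}$ and $1$, that the largest
singular value of $A$ is comparable to the root mean square one, and that $A$ stays below an explicit threshold.
In particular, for even $N$ and at both strong and weak non-symmetry, the local central limit theorem for the
elliptic GinOE holds conditionally on almost every realisation of the antisymmetric part.
\end{abstract}

\maketitle

\section{Introduction}

The number $\NR$ of real eigenvalues of a real random matrix measures how far the matrix is from behaving like a
symmetric one. For $N\times N$ matrices of independent standard Gaussians (the GinOE) its mean is asymptotic to
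$\sqrt{2N/\pi}$ \cite{EKS94}, and its distribution can be computed exactly \cite{Ed97}.

Throughout, $N=2n$ is even. Let $S$ be a GOE matrix, with density proportional to $e^{-\tr S^2/2}$, and let $G$ be an independent real
antisymmetric matrix whose upper triangular entries are independent centred Gaussians of variance $1/2$. The elliptic GinOE
consists of the matrices
\begin{equation}\label{ell}
\sqrt{1+\tau}\,S+\sqrt{1-\tau}\,G,\qquad -1<\tau<1 .
\end{equation}
For fixed $\tau$ the mean of $\NR$ is of order $\sqrt N$ \cite{FN08}. In the weakly non-symmetric limit $\tau=1-\alpha^2/N$
the mean and variance are asymptotic to $Nc(\alpha)$ and $2N(c(\alpha)-c(\sqrt2\alpha))$ \cite{BKLL23}, where
\begin{equation}\label{c}
c(\alpha)=e^{-\alpha^2/2}\big(I_0(\alpha^2/2)+I_1(\alpha^2/2)\big)=\frac4\pi\int_0^1e^{-\alpha^2t^2}\sqrt{1-t^2}\,dt .
\end{equation}
In both regimes Byun, Molag and Simm \cite{BMS23} proved a central limit theorem (CLT), and Forrester \cite{Fo23} a local
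central limit theorem (LCLT).

These results average over both matrices in \eqref{ell}. Yet the two play different roles, since only the antisymmetric one
pushes eigenvalues off the real axis. What is the law of $\NR$ if it is held fixed? Thus let $A$ be a deterministic real
antisymmetric matrix, let $p^A_{2l,N}$ be the probability that $S+A$ has exactly $2l$ real eigenvalues, and put
$Z_N^A(z)=\sum_{l=0}^n z^lp^A_{2l,N}$.

The answer involves the matrix obtained from $S+A$ by replacing the symmetric noise with antisymmetric noise. Set
$J=\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)$ and $D(k)=k_1J\oplus k_2J\oplus\cdots$. Almost surely we can write
\begin{equation}\label{ka}
G+A=QD(k)Q^T,\quad Q\in O(N),\quad 0<k_1<\dots<k_n,\qquad a_j:=(Q^TAQ)_{2j-1,2j}.
\end{equation}
The eigenvalues of $G+A$ are $\pm ik_j$, and $a_j$ is the velocity of $k_j$ along the path $G+tA$ at $t=1$.

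\begin{theorem}\label{T1}
For $N$ even and every real antisymmetric $A$,
\begin{equation}\label{dual}
Z_N^A(z)=\E\prod_{j=1}^n\Big(1+\frac{z-1}{\cosh(2k_ja_j)}\Big).
\end{equation}
Equivalently, $\NR/2$ has the law of $\sum_j\xi_j$, where given $G$ the $\xi_j$ are independent Bernoulli variables with means
$\theta_j=1/\cosh(2k_ja_j)$.
\end{theorem}

For the limit theorem, let $s=\|A\|_{\HS}/N$ be the root mean square entry of $A$. Let $\mu$ be the normalised eigenvalue counting measure of
the Hermitian matrix $\hat A=iA/\sqrt n$; it is symmetric about the origin. Fix a constant $C_0\ge2$ and, with $\|\cdot\|$ the operator norm, assume
\begin{align}
&C_0^{-1}N^{-1/2}\le s\le C_0,\qquad \|A\|\le C_0\,s\sqrt N,\tag{H1}\\
&\int\frac{d\mu(x)}{x^2+u^2}=1\quad\text{has a solution }u\ge C_0^{-1}.\tag{H2}
\end{align}
Condition (H2) is automatic when $\|\hat A\|\le1/2$, and hence follows from (H1) when $s\to0$. Define
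\begin{equation}\label{par}
\gamma=\frac{\int x^2(x^2+u^2)^{-2}d\mu(x)}{\int u^2(x^2+u^2)^{-2}d\mu(x)},\qquad
\alpha^2=\frac{2N\gamma}{u^2},\qquad \sigma_N^2=2N\big(c(\alpha)-c(\sqrt2\alpha)\big).
\end{equation}

\begin{theorem}\label{T2}
As $N\to\infty$ through even values, uniformly over matrices $A$ satisfying {\rm(H1)} and {\rm(H2)},
\begin{equation}\label{LCLT}
\sup_{l\in\mathbb Z}\Big|\frac{\sigma_N}2\,p^A_{2l,N}-\frac1{\sqrt{2\pi}}\,e^{-(2l-Nc(\alpha))^2/(2\sigma_N^2)}\Big|\to0 .
\end{equation}
Moreover $\E\NR=Nc(\alpha)+o(\sigma_N)$.
\end{theorem}

So at the resolution of the LCLT, $A$ enters only through the single number $\alpha$. The same formula covers weak non-symmetry
($s\asymp N^{-1/2}$), strong non-symmetry ($s\asymp1$) and all scales in between. The factor $1/2$ in \eqref{LCLT}, which does not appear in the
statement in \cite{Fo23}, is needed because $\NR$ takes only even values.

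\begin{corollary}\label{C1}
Let $N$ be even, and let either $\tau\in(-1,1)$ be fixed or $\tau=1-\alpha_0^2/N$ with $\alpha_0>0$ fixed. Almost surely,
the law of $\NR$ for \eqref{ell} conditional on $G$ satisfies \eqref{LCLT}, with $\alpha^2=2N(1-\tau)/(1+\tau)$. Its total variation distance from
the unconditional law tends to zero almost surely.
\end{corollary}

\section{Earlier results and the method of proof}

The LCLTs known for real eigenvalues \cite{FM12,BF23,Fo23} come from determinant formulas for the generating function, which show
that its zeros are real. Later work on the Gaussian ensembles treats large and moderate deviations \cite{ABL25,BJLS25} and counts in discs
\cite{BL26}. In all of these the eigenvalue density has a product weight, and so defines a Pfaffian point process. Freezing $A$ destroys
the product form; see Proposition \ref{P1}.

Deterministic antisymmetric perturbations arise in physics as models of a chemical potential \cite{HOV97}. For $A$ of finite rank, a formula for the mean density of
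eigenvalues near the real axis is reported in \cite{FS03}. The Brown measure associated with $S+A$ was computed by Hall and Ho \cite{HH22},
and Tarnowski \cite{Ta22} gave a general heuristic for the shape of the density of real eigenvalues. We compare with the last two in Section \ref{S7}.
We know of no earlier formula or limit theorem for the distribution of $\NR$ at fixed $A$.

Theorem \ref{T1} starts from the real Schur decomposition \cite{Ed97} and the integration formula of \cite{Si07,FN08}. We polarise that
formula, which removes the need for a product weight, and then pass to Fourier transforms.

In Theorem \ref{T2} the difficulty is that the $\theta_j$ are dependent. Roughly, the relevant velocities $a_j$ behave like independent Gaussians of mean $\gamma k_j$ and variance
$\gamma/2$, for which $\theta_j$ averages to $e^{-\gamma k_j^2}$. Gaussian limits for individual matrix elements of this kind are known for deformed Wigner matrices
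\cite{CEHK23}, but we need joint control of at least order $\sqrt N$ of them. We obtain it by conditioning on all but the lowest eigenplanes of $G+A$.
What remains is a tilted Haar measure, and the tilt turns out to be weak even when $A$ is as large as $G$.
Section \ref{S4} adapts standard Gaussian resolvent methods \cite{PS11} and subordination \cite{Bi97}. In Section \ref{S5}, the use of integration by parts and curvature
for weakly tilted Haar measures follows an idea familiar from \cite{CGM09}.

\section{The eigenvalue density and a proof of Theorem \ref{T1}}

Let $O$ be Haar distributed on $O(N)$ and put $a_j^0=(O^TAO)_{2j-1,2j}$. The law of $(a^0_1,\dots,a^0_n)$ is invariant under permutations and under
changes of individual signs.

\begin{proposition}\label{P1}
In the sector with $r$ non-real pairs $x_j\pm iy_j$, $y_j>0$, the eigenvalues $\lambda_1,\dots,\lambda_N$ of $S+A$ have density
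\begin{equation}\label{pdf}
\frac{C_N\,2^r}{r!\,(N-2r)!}\,e^{-\|A\|_{\HS}^2/2}\,e^{-\sum_i\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|\;
\Pr\big(|a^0_j|>y_j,\ 1\le j\le r\big),
\end{equation}
where $C_N$ depends only on $N$.
\end{proposition}

\begin{proof}
First let $A$ be random, with an orthogonally invariant density $\varrho$. For $X=S+A$ we have $\tr S^2=\tr X^2+\|A\|_{\HS}^2$. Hence $X$ has density proportional
to $e^{-\tr X^2/2}\tilde\varrho(\frac12(X-X^T))$, where $\tilde\varrho(A)=e^{-\|A\|^2_{\HS}/2}\varrho(A)$.

By the real Schur decomposition \cite{Ed97}, up to a constant depending on $N$ and $r$, we may integrate instead over block upper triangular matrices $T$. Their diagonal consists
of $r$ blocks of size two with non-real eigenvalues, followed by $N-2r$ scalars. The Jacobian is the product of $|\lambda_i-\lambda_j|$ over pairs from different blocks.
Write a block of size two as
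\[
\begin{pmatrix}x+t_1&t_2+a\\ t_2-a&x-t_1\end{pmatrix},\qquad y^2=a^2-t_1^2-t_2^2 .
\]
After integrating out the angle of $(t_1,t_2)$, Lebesgue measure becomes a multiple of $2y\,\mathbf 1_{|a|>y}\,dx\,dy\,da$. The factors $2y$ complete the Vandermonde product.
The $r$ variables $a$, together with the halves of the entries of $T$ above the blocks, are exactly the independent entries of $\frac12(T-T^T)$. Integrating over them gives
$\int\tilde\varrho(A)\prod_{j\le r}\mathbf 1_{|A_{2j-1,2j}|>y_j}\,dA$.

This is the $\varrho$-average of \eqref{pdf}, up to a constant $C_{N,r}$ independent of $\varrho$. When $\varrho$ is the density of $G$, the last integral is
$2^{-N(N-1)/4}\prod_j{\rm erfc}(\sqrt2y_j)$, and comparison with the GinOE density \cite{Ed97,FN08} gives the stated dependence on $r$. Finally, test against a continuous function with compact
support in the part of the sector where the eigenvalues are distinct. Both sides of the claimed identity are then continuous invariant functions of $A$. They have the same average for every $\varrho$, so they are equal.
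\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $f_i(x)=x^{2i}e^{-x^2/2}$ and $g_j(x)=x^{2j+1}e^{-x^2/2}$, and let $h\ge0$ be bounded with compact support. The integration formula of \cite{Si07,FN08}, in which parity reduces the
Pfaffian to a determinant, reads
\begin{multline}\label{dB}
\sum_{r=0}^n\frac{\zeta^{n-r}2^r}{r!\,(N-2r)!}\int e^{-\sum\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|\prod_{j\le r}h(y_j)\\
=\det\big[\zeta\mathcal A(f_i,g_j)+\mathcal B_h(f_i,g_j)\big]_{i,j=0}^{n-1}.
\end{multline}
Here the integral is over the $r$th sector, $\mathcal A(f,g)=\iint f(x)g(x')\,{\rm sgn}(x'-x)\,dx\,dx'$, and
\[
\mathcal B_h(f,g)=2i\int_0^\infty dy\,h(y)\int_{\mathbb R}dx\,\big(f(x+iy)g(x-iy)-g(x+iy)f(x-iy)\big).
\]
Put $\hat f(k)=\int f(x)\cos kx\,dx$ and $\hat g(k)=\int g(x)\sin kx\,dx$. By Plancherel's theorem, the inner integral in $\mathcal B_h$ equals
$-\frac i\pi\int\hat f\hat g\sinh(2ky)\,dk$, and $\mathcal A(f,g)=\frac1\pi\int\hat f\hat g\,k^{-1}dk$.

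Now fix $O$, introduce parameters $t_1,\dots,t_n\ge0$, and choose $h(y)=\sum_pt_p\mathbf 1_{y<|a_p^0|}$ and $\zeta=z\sum_pt_p$. Then
\[
\zeta\mathcal A(f,g)+\mathcal B_h(f,g)=\frac2\pi\int_0^\infty\hat f(k)\frac{\hat g(k)}k\sum_pt_p\big(z-1+\cosh(2ka^0_p)\big)\,dk .
\]
Both $\hat f_j(k)$ and $\hat g_j(k)/k$ are $e^{-k^2/2}$ times a polynomial of degree $j$ in $k^2$. By Andr\'eief's identity the determinant in \eqref{dB} is therefore a constant multiple of
\[
\E\prod_{j=1}^n\sum_pt_p\big(z-1+\cosh(2k^0_ja^0_p)\big),
\]
where $0<k_1^0<\dots<k_n^0$ has density proportional to $\prod_{i<j}(k_i^2-k_j^2)^2\prod_je^{-k_j^2}$. This is the eigenvalue density of $G$ \cite{Fo10}.

Extract the coefficient of $t_1\cdots t_n$ in \eqref{dB} and average over $O$. Each side becomes a sum of $n!$ terms, which are equal by permutation invariance. By \eqref{pdf} the result is
\begin{equation}\label{dual0}
Z_N^A(z)=e^{-\|A\|^2_{\HS}/2}\,\E\prod_{j=1}^n\big(z-1+\cosh(2k_j^0a_j^0)\big),
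\end{equation}
with $k^0$ and $O$ independent. The constant has been fixed by $Z_N^0(z)=z^n$.

The matrix $OD(k^0)O^T$ is distributed as $G$. Relative to this law, $G+A$ has density $\exp(2\sum_jk_j^0a_j^0-\|A\|^2_{\HS}/2)$. When averaging a function that is even in each $a_j^0$,
sign invariance lets us replace $e^{2k^0_ja^0_j}$ by $\cosh(2k^0_ja^0_j)$. So the right side of \eqref{dual} equals \eqref{dual0}.
\end{proof}

\section{Linear statistics of $G+A$}\label{S4}

From now on (H1) and (H2) are assumed, and all estimates are uniform in $A$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-p})$ for all $p$.
We write $X\prec Y$ or $X=O_\prec(Y)$ if, for each $\epsilon>0$, $|X|\le N^\epsilon Y$ w.o.p. Set
\[
m=\sqrt N/s,\qquad\text{so that}\qquad \sqrt N\lesssim m\lesssim N .
\]
Since $\int x^2d\mu=2s^2$, $\|\hat A\|\lesssim s$ and $u\asymp1$, we have $\gamma\asymp s^2$, $\alpha\asymp N/m$ and $Nc(\alpha)\asymp\sigma_N^2\asymp m$. Also
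\begin{equation}\label{small}
u=1+O(s^2),\qquad\gamma=2s^2(1+O(s^2)),\qquad|\alpha c'(\alpha)|\lesssim c(\alpha).
\end{equation}

\begin{proposition}\label{P2}
{\rm(i)} W.o.p., $k_M\asymp M/\sqrt N$ for all $\sqrt N\le M\le n$. For a constant $c_1>0$, w.o.p.\ the number of $k_j$ in $[c_1/s,2c_1/s]$ is of order $m$.

{\rm(ii)} For $q=1,2$ we have $\sum_je^{-q\gamma k_j^2}=n\,c(\sqrt q\,\alpha)+O_\prec(N^{-1/20}\sqrt m)$.

{\rm(iii)} Let $f\not\equiv0$ be a fixed smooth odd function, supported in $[-1,1]$ and non-negative on $[0,1]$. Let $N^{-1/2}\le\ell=o(1)$ and $L=\ell\sqrt n$. Then
$\sum_jf(k_j/L)k_j\asymp N\ell L$ w.o.p., and
\[
\frac{\sum_jf(k_j/L)\,a_j}{\sum_jf(k_j/L)\,k_j}=\gamma+O_\prec\Big(s^2\ell^2+\frac s{N\ell^2}\Big).
\]
\end{proposition}

\begin{proof}
Put $W=iG/\sqrt n$ and $H=W+\hat A$. The eigenvalues of $H$ are $\pm k_j/\sqrt n$, and the corresponding diagonal elements of $\hat A$ are $\pm a_j/\sqrt n$.
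Write $\langle Y\rangle=N^{-1}\tr Y$. For $z=E+i\eta$ with $N^{-3/5}\le\eta\lesssim1$ let
\[
R=(H-z)^{-1},\quad g=\langle R\rangle,\quad g_0=\E g,\quad\omega_0=z+g_0,\quad R_0=(\hat A-\omega_0)^{-1},
\]
and $\psi=(N\eta)^{-1}+N^{-2}\eta^{-3}=o(1)$. We use the Poincar\'e and Meyer inequalities \cite{Nu06}: for a standard Gaussian vector $\chi$ of any dimension and $p\ge2$,
\[
\|\Phi-\E\Phi\|_{L^p}\le C_p\big\||\nabla\Phi|\big\|_{L^p},\qquad
\|\chi\cdot U-{\rm div}\,U\|_{L^p}\le C_p\big\||U|+\|\nabla U\|_{\HS}\big\|_{L^p}.
\]

\emph{Step 1: a self-consistent equation.} Let $Y$ be deterministic with $\|Y\|\le1$. Write $W=\sum_\beta\chi_\beta W_\beta$, with the $W_\beta$ orthogonal and $\|W_\beta\|_{\HS}^2=2/N$.
As $\|R\|_{\HS}^2=N\im g/\eta$, the Poincar\'e inequality gives
\begin{equation}\label{poin}
\|\langle RY\rangle-\E\langle RY\rangle\|^2_{L^p}\lesssim\psi\,\|\im g\|_{L^{p/2}} .
\end{equation}
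Take $U_\beta=\langle W_\beta RY\rangle$. From $\sum_\beta W_\beta RW_\beta=g-R^T/N$ we get
\begin{equation}\label{div}
\langle(W+g)RY\rangle=(\chi\cdot U-{\rm div}\,U)+N^{-1}\langle R^TRY\rangle .
\end{equation}
The first term has mean zero, the second is at most $\im g/(N\eta)$ in modulus, and $|U|+\|\nabla U\|_{\HS}\lesssim(\im g+\eta)/(N\eta)$. Now consider the identity
\begin{equation}\label{res}
\langle RY\rangle=\langle R_0Y\rangle+(g-g_0)\langle RYR_0\rangle-\langle(W+g)RYR_0\rangle .
\end{equation}
Take expectations, using \eqref{poin} with $p=2$, \eqref{div} and $\|R_0\|\le1/\im g_0$. This yields
\begin{equation}\label{mean}
\E\langle RY\rangle=\langle R_0Y\rangle+O(\psi).
\end{equation}
The case $Y=I$ shows $\im g_0\lesssim1$. Then \eqref{poin} gives $\|\im g\|_{L^p}\lesssim1$ for all $p$, and Meyer's inequality shows that \eqref{div} is $O(\psi)$ in every $L^p$.

Let $F(\omega)=\omega-\int(x-\omega)^{-1}d\mu(x)$, so that $F(\omega_0)=z+O(\psi)$. If $\eta\ge N^{-2/5}$ then $\psi=o(\eta)$, so $\im F(\omega_0)>0$. That is,
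\begin{equation}\label{dom}
\int|x-\omega_0|^{-2}d\mu(x)<1 .
\end{equation}
By Cauchy--Schwarz, $F$ is injective on the set of points of the upper half plane satisfying \eqref{dom}.

\emph{Step 2: near the origin.} By (H2) and \eqref{par}, $F(iu)=0$ and $F'(iu)=2/(1+\gamma)$. So for a constant $c_0>0$, $F$ has an analytic inverse $\omega(z)$ on $|z|<4c_0$, with $\omega(0)=iu$,
$\im\omega\ge u/2$ and $|\omega'|\asymp1$. Let $|E|,\eta\le c_0$. For $\eta\ge N^{-2/5}$ injectivity gives $\omega_0=\omega(F(\omega_0))=\omega(z)+O(\psi)$, and by continuity in $\eta$ this persists down to $N^{-3/5}$.
In particular $\|R_0\|\lesssim1$ and $|F'(\omega_0)|\asymp1$.

In \eqref{res} with $Y=I$, replace $\langle RR_0\rangle$ by $\langle R_0^2\rangle=1-F'(\omega_0)$. By \eqref{poin} and \eqref{mean} we obtain $(g-g_0)F'(\omega_0)=O(\psi)$ in $L^p$. Returning to \eqref{res},
\[
\langle RY\rangle=\langle(\hat A-\omega(z))^{-1}Y\rangle+O(\psi)\quad\text{in every }L^p .
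\]
Let $f$ be smooth and supported in $[-1,1]$, and let $N^{-1/2}\lesssim\ell\le c_0$. Apply the Helffer--Sj\"ostrand formula, with an extension of $f(\cdot/\ell)$ supported in $|\eta|\le\ell$ whose
$\bar\partial$-derivative is $O(\ell^{-1}|\eta/\ell|^{20})$. The region $|\eta|<N^{-3/5}$ is negligible, and $N\ell\psi|_{\eta=\ell}\lesssim1$. Hence
\begin{equation}\label{lin}
\begin{split}
\tr f(H/\ell)&=N\int f(E/\ell)\rho(E)\,dE+O_\prec(1),\\
\tr f(H/\ell)\hat A&=N\int f(E/\ell)\rho(E)V(E)\,dE+O_\prec(s),
\end{split}
\end{equation}
where $\rho(E)=\pi^{-1}\im\omega(E)$ and, by the symmetry of $\mu$,
\[
V(E)=\int\frac{x\,d\mu(x)}{|x-\omega(E)|^2}=2\re\omega(E)\int\frac{x^2\,d\mu(x)}{|x^2-\omega(E)^2|^2}.
\]
Since $\omega(-E)=-\overline{\omega(E)}$, $\omega'(0)=(1+\gamma)/2$ and $\int x^2(x^2+u^2)^{-2}d\mu=\gamma/(1+\gamma)$,
\begin{equation}\label{taylor}
\rho(E)=u/\pi+O(E^2),\qquad V(E)=\gamma E+O(s^2|E|^3).
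\end{equation}
Part (i) follows from \eqref{lin} with bump functions $f$, together with the standard bound $\|W\|\lesssim1$ w.o.p. For (iii), \eqref{lin} and \eqref{taylor} give $\tr f(H/\ell)H\asymp N\ell^2$ and
$\tr f(H/\ell)(\hat A-\gamma H)\prec Ns^2\ell^4+s$.

\emph{Step 3: proof of {\rm(ii)}.} Twice the sum in (ii) is $\tr f(H/\ell)$, with $f(x)=e^{-qx^2}$ and $\ell=(\gamma n)^{-1/2}\asymp m/N$. By \eqref{c},
\begin{equation}\label{cint}
c(\sqrt q\,\alpha)=\int_{-2/u}^{2/u} f(E/\ell)\,\frac u{2\pi}\sqrt{4-u^2E^2}\,dE .
\end{equation}
If $s>N^{-1/5}$ then $\ell\lesssim N^{-3/10}$. We may cut off $f(E/\ell)$ smoothly at $|E|=c_0$ at negligible cost, and \eqref{lin} still applies.
By \eqref{taylor} and \eqref{cint} the error in (ii) is $O_\prec(1+m\ell^2)$, which is $O_\prec(N^{-1/4}\sqrt m)$.

If $s\le N^{-1/5}$ then $\ell\gtrsim N^{-3/10}$, and only $N^{-2/5}\le\eta\le\ell$ matters. There \eqref{dom} gives $|\omega_0|\ge1-\|\hat A\|$, so $\omega_0+1/\omega_0=z+O(\psi+s^2)$.
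Let $g_{\rm sc}(z)$ be the Stieltjes transform of the semicircle law on $[-2,2]$. We have $\omega_0+1/\omega_0-z=(g_0-g_{\rm sc})(\omega_0+g_{\rm sc})/\omega_0$, and therefore
\begin{equation}\label{sc}
|g_0-g_{\rm sc}|\lesssim(\psi+s^2)/\im g_{\rm sc}.
\end{equation}
Also $1/\im g_{\rm sc}\lesssim(\ell/\eta)(1+E^2/\ell^2)$. As $f$ decays rapidly, the Helffer--Sj\"ostrand formula gives $\E\tr f(H/\ell)=Nc(\sqrt q\,u\alpha)+O(1+ms^2)$.
By \eqref{small} we may replace $u\alpha$ by $\alpha$. The squared gradient of $\tr f(H/\ell)$ is $O(\ell^{-1}\im g(i\ell))$, so its fluctuation is $O_\prec(\ell^{-1/2})=O_\prec(s\sqrt m)$. It remains to note that
$s^2\sqrt m\le N^{-1/20}$.
\end{proof}

\section{The matrix $A$ on the lowest eigenplanes of $G+A$}\label{S5}

Write $(X,Y)=\tr X^TY$. Let $d=2M$, and let $K,B_0$ be real antisymmetric $d\times d$ matrices. For $O\in O(d)$ put $B=O^TB_0O$ and $a_j=B_{2j-1,2j}$.
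Let $\nu_K$ be the probability measure with density proportional to $e^{(K,B)}$ relative to Haar measure, and $\E_K$ its expectation.
For antisymmetric $X$ let $\partial_X$ be the derivative along $t\mapsto Oe^{tX}$. Then $\partial_XB=[B,X]$, and the gradient of $(Y,B)$ is $[Y,B]$.

\begin{lemma}\label{L1}
Let $K=D(\kappa)$ with all $\kappa_j\ge0$. Then $\E_KB=D(\bar a)$, where
\[
0\le\bar a_j\le4\|B_0\|^2\Big/\sum_{i\in I}\frac1{\kappa_i+\kappa_j}
\]
for any non-empty set $I$ of indices $i\ne j$ with $\kappa_i>0$.
\end{lemma}

\begin{proof}
The measure is invariant under negating both coordinates of any one plane, so the off-diagonal $2\times2$ blocks $B^{ij}$ have mean zero. Reflecting the $j$th plane shows
$\bar a_j=\E_K[a_j\tanh(2\kappa_ja_j)]\ge0$.

For $i\ne j$, let $X$ and $X'$ be the antisymmetric matrices supported on the blocks $(i,j)$ and $(j,i)$ whose $(i,j)$ blocks are
$\frac12\big(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\big)$ and $\frac12\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$ respectively. Direct calculation gives
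$\partial_X(K,B)=(\kappa_i+\kappa_j)(X',B)$ and $\partial_X(X',B)=-(a_i+a_j)$. Integrating by parts,
\[
\bar a_i+\bar a_j=(\kappa_i+\kappa_j)\,\E_K(X',B)^2\le2(\kappa_i+\kappa_j)\,\E_K\|B^{ij}\|^2_{\HS}.
\]
Divide by $\kappa_i+\kappa_j$ and sum over $I$, using $\sum_i\|B^{ij}\|_{\HS}^2\le2\|B_0\|^2$.
\end{proof}

\begin{lemma}\label{L2}
Let $d\ge8$, $K=D(\kappa)$, $\|K\|\le L$ and $\|B_0\|\le b$. Put $\varepsilon=Lb\,d^{-1}\log d$ and $v=\|B_0\|_{\HS}^2/(d(d-1))$. The following hold, with absolute constants, for $\nu_K$ conditioned on either
component of $O(d)$.

{\rm(a)} $\E_Ka_j=2v\kappa_j+O(b\varepsilon^3)$.

{\rm(b)} Let $v'$ be the mean square of the off-diagonal entries in the leading $d'\times d'$ block of $B$, where $d'\ge d/2$. Then $\E_Kv'=v+O(b^2\varepsilon^2/d)$.

{\rm(c)} If $\varepsilon\le1/50$ and $|\nabla f|\le\lambda$, then $|f-\E_Kf|\ge t\lambda/\sqrt d$ has probability at most $2e^{-c_2t^2}$, with $c_2>0$.
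\end{lemma}

\begin{proof}
After conjugating $B_0$ by a reflection if necessary, we work on $SO(d)$. In the metric $(\cdot,\cdot)$ it has Ricci curvature $(d-2)/4$ and diameter at most $\pi\sqrt d$.
Since $|\partial_X^2(K,B)|\le4Lb\|X\|^2_{\HS}$, part (c) is the Bakry--\'Emery concentration inequality \cite{BGL14}.

Let $\Delta$ be the Laplacian. The reverse Poincar\'e inequality under this curvature bound \cite[\S4.7]{BGL14} gives
$|\nabla e^{t\Delta}h|^2\le\frac{d-2}4(e^{(d-2)t/2}-1)^{-1}\|h\|_\infty^2$. If $\E_0h=0$, it follows that $\|e^{t\Delta}h\|_\infty\lesssim\min(1,de^{-(d-2)t/4})\|h\|_\infty$, and so
\begin{equation}\label{green}
\|(-\Delta)^{-1}h\|_\infty\lesssim d^{-1}\log d\;\|h\|_\infty .
\end{equation}
For smooth $f$ put $\phi=(-\Delta)^{-1}(f-\E_0f)$ and $\mathcal Tf=([K,B],\nabla\phi)$. Integration by parts under $\nu_K$ and under $\nu_0$ gives, respectively,
\begin{equation}\label{iter}
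\E_Kf=\E_0f+\E_K\mathcal Tf,\qquad\E_0\mathcal Tf={\rm Cov}_0\big(f,(K,B)\big).
\end{equation}
Let $|f|_r$ be the supremum of $|\partial_{X_1}\cdots\partial_{X_l}f|$ over the group, over $0\le l\le r$, and over $X_i$ of \emph{operator} norm at most one.
Each $\partial_X$ commutes with $\Delta$, and $[K,B]$ and its derivatives in such directions have operator norm $O(Lb)$. So \eqref{green} and the Leibniz rule give
$|\mathcal Tf|_r\lesssim\varepsilon|f|_{r+1}$ for $r\le2$.

Suppose $f$ is a homogeneous polynomial of degree $p$ in $B$. Then $\E_0\mathcal T^lf$ is a homogeneous polynomial of degree $p+l$ in $B_0$. It is $SO(d)$-invariant, because conjugating $B_0$ amounts to a left translation of $O$.
The invariants are generated by traces of even powers and by the Pfaffian, whose degree is $d/2\ge4$. Hence $\E_0\mathcal T^lf=0$ when $p+l$ is $1$ or $3$. Iterating \eqref{iter},
\[
\E_Ka_j=\E_0[a_j(K,B)]+O(\varepsilon^3|a_j|_3),\qquad\E_Kv'=\E_0v'+O(\varepsilon^2|v'|_2).
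\]
Here $|a_j|_3\lesssim b$ and $|v'|_2\lesssim b^2/d$. The adjoint representation is irreducible, so $\E_0(Y,B)(Y',B)=2v(Y,Y')$ for antisymmetric $Y,Y'$. This evaluates the two main terms.
\end{proof}

Return to \eqref{ka}, choosing $Q$ uniformly among its possible values. By the proof of Theorem \ref{T1}, the law of $Q$ given $k$ is $\nu_{D(k)}$ with $B_0=A$.
Let $\mathcal F_M$ be generated by $k$ and the last $N-2M$ columns of $Q$, and let $B_M$ be the leading $2M\times2M$ block of $Q^TAQ$. Given $\mathcal F_M$, the first $2M$ columns are determined up to an element of $O(2M)$.
Thus $B_M$ is distributed as $B$ under $\nu_{D(k_1,\dots,k_M)}$, for an $\mathcal F_M$-measurable $B_0$. In particular
\[
b_M=\|B_M\|,\qquad v_M=\frac{\|B_M\|^2_{\HS}}{2M(2M-1)}
\]
are $\mathcal F_M$-measurable.

\begin{proposition}\label{P3}
Uniformly for $\sqrt N\le M\le n$, we have $b_M\prec s\sqrt M$.
\end{proposition}

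\begin{proof}
We first show that for $M<M'$ and $t>0$, with probability at least $1-e^{-M}$,
\begin{equation}\label{step}
b_M\le\frac{10M}t+\frac{8b_{M'}^2}\Sigma,\qquad\Sigma=\sum_{M<i\le M'}\frac1{2k_i+t}.
\end{equation}
Condition on $\mathcal F_{M'}$ and put $K=D(k_1,\dots,k_{M'})$. For unit vectors $x,y$ supported on the first $2M$ coordinates let $Y=xy^T-yx^T$. It has rank at most two and $\|Y\|\le1$.
For $0\le t'\le t$, conjugation by an element of $O(2M)\oplus I$ brings $K+t'Y$ to the form $D(\kappa)$, with $0\le\kappa_j\le k_M+t$ for $j\le M$ and $\kappa_i=k_i$ for $i>M$. By Lemma \ref{L1},
\[
\frac d{dt'}\log\E_Ke^{t'(Y,B)}=(Y,\E_{K+t'Y}B)\le8b_{M'}^2/\Sigma .
\]
So $(Y,B)=2x^TBy$ exceeds the right side of \eqref{step} with probability at most $e^{-10M}$. The unit sphere of $\mathbb R^{2M}$ has a $\frac14$-net of at most $9^{2M}$ points, and $b_M\le\max2x^TBy$ over
pairs from the net. As $9^4<e^9$, \eqref{step} follows.

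Fix $\vartheta\in(0,1/4)$. Apply \eqref{step} with $M'=n$, $M=M_1:=\lceil N^{1-\vartheta}\rceil$ and $t=N^{(1-\vartheta)/2}$. By Proposition \ref{P2}(i), $\Sigma\gtrsim\vartheta\sqrt N\log N$. Also $b_{M_1}\le\|A\|$. Hence w.o.p.
\[
b_{M_1}\le\beta_1:=C_\vartheta\sqrt N\min(s,1/\log N).
\]
Choose a constant $\Gamma$ with $\Gamma^\vartheta\ge27$, and set $M_{h+1}=\lfloor M_h/\Gamma\rfloor$ and $\beta_{h+1}=\Gamma^{\vartheta-1/2}\beta_h$. Suppose $b_{M_h}\le\beta_h$ and $M_{h+1}\ge\sqrt N$.
Apply \eqref{step} to $M_{h+1}<M_h$ with $t=M_h/(\beta_h\sqrt\Gamma)$. Since $1/\Sigma\le2(2k_{M_h}+t)/M_h$, for large $N$ we get
\[
b_{M_{h+1}}\le26\beta_h/\sqrt\Gamma+O(\beta_h^2/\sqrt N)\le\beta_{h+1},
\]
the last step because $\beta_h/\sqrt N\le C_\vartheta/\log N$. So w.o.p.\ $b_{M_h}\le\beta_h\lesssim N^{2\vartheta}s\sqrt{M_h}$ whenever $M_h\ge\sqrt N$.
As $b_M$ is non-decreasing in $M$, this covers all $M\le M_1$. For $M\ge M_1$ use $b_M\le\|A\|$. Finally, $\vartheta$ was arbitrary.
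\end{proof}

Consequently, when Lemma \ref{L2} is applied conditionally on $\mathcal F_M$, we may take
\begin{equation}\label{eps}
\varepsilon\prec k_Mb_M/M\prec s\sqrt{M/N}.
\end{equation}
Fix $\delta=10^{-3}$ and $M_0=\min(n,\lceil N^\delta m\rceil)$. For large $N$ we have $M_0\ge\sqrt N$ and $M_0\gtrsim m$.

\begin{proposition}\label{P4}
We have $2v_{M_0}=\gamma+O_\prec(s^2N^{-1/60}m^{-1/2})$.
\end{proposition}

\begin{proof}
Let $M_*=n$ if $s\le N^{-1/5}$, and $M_*=\lceil N^{2/3}s^{-3/4}\rceil$ otherwise. In the second case $N^{7/60}m\le M_*\lesssim N^{49/60}$. In both cases $M_0\le M_*\le n$, and \eqref{eps} is
$O_\prec(N^{-1/6})$ for $M\le M_*$.

Let $M_0\le M\le M'\le\min(2M,M_*)$, and condition on $\mathcal F_{M'}$. The gradient of $v_M$ is $O(b_{M'}^2M^{-3/2})$. So Lemma \ref{L2}(b),(c) and Proposition \ref{P3} give
$v_M-v_{M'}\prec s^2(s^2M/N+1/M)$. Summing over $O(\log N)$ such steps,
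\begin{equation}\label{dy}
v_{M_0}-v_{M_*}\prec s^2(s^2M_*/N+1/m).
\end{equation}

If $s\le N^{-1/5}$, then by \eqref{small} we have $2v_n=2s^2N/(N-1)=\gamma+O(s^4+s^2/N)$. Since $s^2\le N^{-1/20}m^{-1/2}$, the claim follows.

Otherwise take $f$ as in Proposition \ref{P2}(iii). Let $\ell$ be a small constant times $M_*/N$, so that w.o.p.\ $L=\ell\sqrt n$ satisfies $L<k_{M_*}\lesssim L$. Condition on $\mathcal F_{M_*}$.
The gradient of $\sum_jf(k_j/L)a_j$ is $O(b_{M_*}\sqrt{M_*})$, so Lemma \ref{L2}(a),(c) gives
\[
\sum_jf(k_j/L)a_j=2v_{M_*}\sum_jf(k_j/L)k_j+O_\prec(M_*b_{M_*}\varepsilon^3+b_{M_*}).
\]
Divide by $\sum_jf(k_j/L)k_j\asymp M_*L$ and compare with Proposition \ref{P2}(iii). This gives
\[
\frac{2v_{M_*}-\gamma}{s^2}\prec\frac{s^2M_*}N+\frac m{M_*^{3/2}}+\ell^2+\frac1{Ns\ell^2}.
\]
Multiplied by $\sqrt m$, the four terms are of order at most $s^{3/4}N^{-1/12}$, $N^{-7/40}$, $s^{-2}N^{-5/12}$ and $N^{-1/12}$. Each is $O(N^{-1/60})$, and \eqref{dy} completes the proof.
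\end{proof}

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1} it suffices to study $X=\sum_{j\le n}\xi_j$. Write $M=M_0$, $\sigma=\sigma_N/2$ and $\pi_j=e^{-\gamma k_j^2}$.

\emph{Step 1: approximate independence.} Let $L$ be a large constant times $N^\delta/s$, so that $k_M\le L$ w.o.p. Given $\mathcal F_M$, define
\[
\Lambda(\kappa)=\log\int e^{2\sum_{j\le M}\kappa_ja_j}\,dO,\qquad\kappa\in[-L,L]^M,
\]
where the integral is over $O(2M)$ or over one of its components. By Lemma \ref{L2}(a), $\partial_j\Lambda=4v_M\kappa_j+O(b_M\varepsilon^3)$ on each component, and hence also on $O(2M)$.
Now $\varepsilon\prec N^\delta M^{-1/2}$, so $Lb_M\varepsilon^3\prec N^{4\delta}/m$. By Proposition \ref{P4}, $L^2(2v_M-\gamma)\prec N^{2\delta-1/60}m^{-1/2}$. Thus there is an event
$\Omega\in\mathcal F_M$ of overwhelming probability on which
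\begin{equation}\label{key}
|\partial_j\Lambda(\kappa)-2\gamma\kappa_j|\le r_N/L\quad\text{for all }j,\kappa,\qquad r_N:=N^{-1/100}m^{-1/2}.
\end{equation}
We also require on $\Omega$ that $b_M\le N^\delta s\sqrt M$, that Proposition \ref{P2}(i) holds, and that the errors in Proposition \ref{P2}(ii) are at most $N^{-1/30}\sqrt m$.

For $I\subset\{1,\dots,M\}$ let $k^I$ be $(k_1,\dots,k_M)$ with the coordinates in $I$ set to zero. On $O(2M)$, sign invariance gives $e^{\Lambda(\kappa)}=\int\prod_j\cosh(2\kappa_ja_j)\,dO$. Therefore, on $\Omega$,
\begin{equation}\label{fact}
\E\Big[\prod_{j\in I}\theta_j\,\Big|\,\mathcal F_M\Big]=e^{\Lambda(k^I)-\Lambda(k^\emptyset)}\in\Big[\prod_{j\in I}e^{-r_N}\pi_j,\ \prod_{j\in I}e^{r_N}\pi_j\Big].
\end{equation}

\emph{Step 2: the indices $j>M$.} Suppose $M<n$. The equality in \eqref{fact} holds also with $n$ in place of $M$, and $\Lambda$ is symmetric and non-decreasing in each $\kappa_j\ge0$. So
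$\E[\theta_j|k]\le\E[\theta_M|k]$ for $j>M$. On $\Omega$ we have $\gamma k_M^2\gtrsim N^{2\delta}$, so by \eqref{fact} $\E\theta_M$ is smaller than any power of $N$. Hence, whether or not $M<n$,
$X=X':=\sum_{j\le M}\xi_j$ w.o.p. Moreover, on $\Omega$,
\begin{equation}\label{mv}
\sum_{j\le M}\pi_j=nc(\alpha)+o(\sigma),\qquad\sum_{j\le M}\pi_j(1-\pi_j)=\sigma^2(1+o(1)).
\end{equation}
As $mr_N=o(\sigma)$, \eqref{fact} and \eqref{mv} prove the statement about the mean.

\emph{Step 3: the CLT.} Fix $t>0$ and put $w=e^{t/\sigma}-1>0$. Multiply \eqref{fact} by $w^{|I|}$ and sum over $I$. On $\Omega$ this gives
\[
\log\E[e^{tX'/\sigma}|\mathcal F_M]=\sum_{j\le M}\log(1+w\pi_j)+O(wmr_N)=\frac{t\,nc(\alpha)}\sigma+\frac{t^2}2+o(1).
\]
Convergence of moment generating functions to that of a given law on an open interval implies convergence in distribution, even if the interval omits the origin \cite{MRS06}. Applying this conditionally on $\Omega$, we conclude that
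$(X-nc(\alpha))/\sigma$ tends to the standard normal law.

\emph{Step 4: from the CLT to the LCLT.} Work on $\Omega$, and condition on $\mathcal F_M$ and on a component of $O(2M)$. There are order $m$ indices $j\le M$ with $k_j\in[c_1/s,2c_1/s]$. For these, \eqref{key} shows that $2k_ja_j$ has
moment generating function $\exp(\gamma k_j^2(2t+t^2)+o(1))$ for each real $t$. It is therefore asymptotically normal, with mean and variance $2\gamma k_j^2\asymp1$. So the conditional mean of
$\Theta=\sum_{j\le M}\theta_j(1-\theta_j)$ is at least of order $m$.

The gradient of $\Theta$ is $O(Lb_M\sqrt M)$. By Lemma \ref{L2}(c) its fluctuation is $O_\prec(Lb_M)=O_\prec(N^{3\delta}\sqrt m)$. Thus $\Theta\gtrsim m$ w.o.p.
Since $|1-\theta+\theta e^{it}|^2=1-2\theta(1-\theta)(1-\cos t)$, there is a constant $c_3>0$ such that
\[
|\E e^{itX}|\le\E e^{-(1-\cos t)\Theta}\le e^{-c_3\sigma^2t^2}+O(N^{-2}),\qquad|t|\le\pi .
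\]
By Fourier inversion, the left side of \eqref{LCLT} is at most
\[
\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\big|\E e^{it(X-nc(\alpha))/\sigma}-e^{-t^2/2}\big|\,dt+o(1).
\]
This tends to zero by Step 3 and dominated convergence. The argument applies to every sequence of admissible matrices $A$, so the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
After rescaling, \eqref{ell} is $S+A$ with $A=\sqrt\beta\,G$ and $\beta=(1-\tau)/(1+\tau)$. We have $s^2=\frac\beta2(1+O_\prec(1/N))$, and (H1) holds w.o.p.\ for a suitable $C_0$.
In the weakly non-symmetric case (H2) follows, and \eqref{small} gives $\alpha^2=2N\beta(1+O_\prec(1/N))$.

For fixed $\tau$ we use \eqref{poin} and \eqref{sc}, whose proofs apply also to $H=W$. With Cauchy's formula they show that the Stieltjes transform of $\mu$ and its derivative are within $O_\prec(N^{-1/2})$ of those of the
semicircle law of variance $\beta$, on compact subsets of the upper half plane. For that law $u^2=1/(1+\beta)$ and $\gamma=\beta/(1+\beta)$. So (H2) holds w.o.p., and $\alpha^2=2N\beta(1+O_\prec(N^{-1/2}))$.

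In both cases, by \eqref{small}, replacing $\alpha^2$ with $2N\beta$ changes $Nc(\alpha)$ and $\sigma_N^2$ by $O_\prec(1)$. Theorem \ref{T2} and the Borel--Cantelli lemma give the conditional LCLT. Averaging over $G$ gives
the same LCLT for the unconditional law. Two laws obeying \eqref{LCLT} with the same parameters have total variation distance tending to zero.
\end{proof}

\section{Examples and discussion}\label{S7}

The leading coefficient in \eqref{dual0} shows that all eigenvalues of $S+A$ are real with probability exactly $e^{-\|A\|_{\HS}^2/2}$. Averaging over a Gaussian $A$ recovers the value $((1+\tau)/2)^{N(N-1)/4}$
of \cite{Ed97,FN08}.

When $s\asymp1$, the expansion $c(\alpha)=2/(\sqrt\pi\alpha)+O(\alpha^{-3})$ turns the parameters of Theorem \ref{T2} into
\begin{equation}\label{strong}
\E\NR=u\sqrt{\frac{2N}{\pi\gamma}}+o(N^{1/4}),\qquad\sigma_N^2\sim(2-\sqrt2)\,\E\NR .
\end{equation}
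So the ratio $2-\sqrt2$, familiar from the GinOE, holds for all these $A$. For the chemical potential perturbation $A=x_0\sqrt n\,(J\oplus\dots\oplus J)$ with $0<x_0<1$ fixed, we have $u^2=1-x_0^2$ and
$\gamma=x_0^2/(1-x_0^2)$. Hence
\[
\E\NR=\frac{1-x_0^2}{x_0}\sqrt{\frac{2N}\pi}+o(N^{1/4}).
\]
The coefficient vanishes at $x_0=1$, exactly where (H2) fails.

The parameters $u$ and $\gamma$ have a geometric meaning. By \cite[Th.~1.2]{HH22}, the domain carrying the Brown measure associated with $(S+A)/\sqrt n$ meets the real axis in $(-2u,2u)$.
The density there is $\rho_{\mathbb C}=\frac1{2\pi}(\omega'(0)/V'(0)-\frac12)=1/(4\pi\gamma)$. The leading term in \eqref{strong} is thus the length of this interval times $\sqrt{N\rho_{\mathbb C}/2}$.
This is consistent with the square root rule proposed in \cite{Ta22}, which leaves the constant undetermined.

Several cases lie outside our results. We have not treated odd $N$, the threshold $u\to0$, or matrices $A$ with a few dominant singular values, although Theorem \ref{T1} applies to the last two. Also, \eqref{dual} expresses $Z_N^A$ as an average of polynomials with only real zeros.
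We do not know whether $Z_N^A$ itself has only real zeros for every $A$, as its Gaussian average does \cite{Fo23}.

\end{document}
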